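# Near-Optimal Fusion of Data Packets with Disrupted Identities Needs $(N!)^{\Omega(1)}$ Worst-Case Time under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how fast a fusion center can combine $N$ local Kalman estimates that arrive in a uniformly random order. The Bayesian and greedy approaches of Xu and Li examine all $N!$ arrangements. Under the randomized exponential time hypothesis (ETH), we prove that a fixed power of $N!$ is necessary in the worst case. This holds for every algorithm whose mean square error is within a factor $2^{N^K}$ of either approach, for any constant $K$. The error is averaged over the system's own data, and the algorithm need not find the arrangement. Unlimited offline design does not yield polynomial-size estimators of this accuracy, unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$. The hard systems have system matrix $A=0$, state dimension polynomial in $N$, and exponentially large condition numbers. For nonsingular systems with $A=0$, we also attain essentially the Bayesian error in time $(N!)^{\omega/3+o(1)}$ times a polynomial in the input length, where $\omega<2.38$ is the matrix multiplication exponent. An exponent below $\omega/6$ would improve Williams' bound for Max-Cut.

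## 1 Introduction

Multi-sensor systems gain accuracy by combining the estimates of many devices. In the two-layer architecture, each sensor runs a Kalman filter and a fusion center adds the results with matrix weights [2]. Each weight belongs to one sensor, so the center must know who sent each packet.

Header corruption, address conflicts and anonymization can remove this knowledge. Xu and Li [1] model the loss as a random permutation of the packets. They propose a Bayesian approach, which averages over arrangements, and a greedy approach, which selects the most likely one. They derive the errors of both and simulate three transmitting sensors. Both approaches evaluate $N!$ likelihoods in each time step, so their use in large networks depends on whether this cost can be removed.

Existing hardness results do not settle that question. One group concerns optimization on arbitrary inputs, such as multi-scan assignment [3] and least squares with an unknown permutation [4]. Likelihood maximization for permuted dependent data leads to quadratic assignment [5], whose special case subgraph isomorphism has a factorial-type lower bound under ETH [6]. An estimator, however, need not maximize a likelihood, and it may fail on inputs that contribute little to its error. A second group concerns random inputs. It either restricts the algorithm to low-degree polynomials [7, 8] or, for other Gaussian search problems, assumes the hardness of lattice problems [9]. We know of no earlier lower bound on the time needed to approach the errors in [1].

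This paper obtains such a bound from standard worst-case assumptions. It makes three contributions.

1. We show that any jointly Gaussian family of packets can be imitated, to any accuracy, by local Kalman filters with independent measurement noises and $A=0$.
2. We turn any algorithm that is within a factor $2^{N^K}$ of the greedy or Bayesian error on these systems into an exact solver for quadratic assignment of order $N/2$ with polynomially bounded weights. This excludes polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and time $(N!)^{o(1)}$ under randomized ETH. A variant covers offline design, assuming $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$.
3. On the same class of systems, we lower the cost of the Bayesian approach to $(N!)^{\omega/3+o(1)}$. This exponent is optimal within a factor of two unless the Max-Cut bound of [10] can be improved.

The proofs use Chernoff's change of measure [11], and a bit-by-bit self-reduction in the manner of Selman [12] and of Dagum and Luby [13]. The new ingredient is a system whose mean square error is governed by rare data that can be sampled without solving the embedded problem.

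Section 2 formulates the problem. Section 3 constructs the hard systems, Section 4 derives the complexity bounds, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For a random vector, $\|u\|_{L^2}^2=\mathbb E\|u\|^2$. The total variation distance between the laws of $u$ and $v$ is $\mathrm{TV}(u,v)$. The first coordinate vector is $\mathbf e$, and $\operatorname{vec}X$ stacks the entries of $X$.

## 2 Problem Formulation

### 2.1 System Model

The model of [1] is
$$x_{k+1}=Ax_k+w_k,\qquad y_{k,i}=C_ix_k+v_{k,i},\qquad i=0,\dots,N,$$
with $x_k\in\mathbb R^n$ and independent white Gaussian noises of covariances $Q$ and $R_i$. Sensor $0$ belongs to the fusion center. The other sensors transmit their Kalman estimates.

Let $\mathcal C$ be the class of rational systems with $A=0$ that are nonsingular, meaning that $Q>0$, $R_i>0$ and every $C_i$ is invertible. They satisfy the controllability and observability assumptions of [1]. Their time steps are independent, so we drop $k$, and the local estimates are $\hat x_i=\mathbb E[x\mid y_i]$. The bit length of a system $\mathcal S$ is denoted by $|\mathcal S|$.

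### 2.2 Fusion with Disrupted Identities

The center observes a *frame*, which consists of $\hat x_0$ and the packets $\hat x_1,\dots,\hat x_N$ in an independent, uniformly random order. Put $e_0=x-\hat x_0$ and $\theta_i=\hat x_0-\hat x_i$. Let $\theta$ stack $\theta_1,\dots,\theta_N$, let $\Psi$ be its covariance, and let $\theta^*$ be its shuffled version. On $\mathcal C$ we have $\Psi>0$, since the Kalman gains are invertible.

With known identities, the optimal weights summing to $I$ give the estimate $\hat x_0-W\theta$, where $W=-\mathbb E[e_0\theta^{\mathrm T}]\Psi^{-1}$. Put $\varphi(\theta)=\exp(-\theta^{\mathrm T}\Psi^{-1}\theta/2)$ and let $\Gamma$ range over the $N!$ block permutation matrices. The two approaches of [1] are
$$\bar x^B=\hat x_0-\frac{\sum_\Gamma\varphi(\Gamma\theta^*)W\Gamma\theta^*}{\sum_\Gamma\varphi(\Gamma\theta^*)},\qquad \bar x^G=\hat x_0-W\hat\Gamma\theta^*,\tag{1}$$
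where $\hat\Gamma$ maximizes $\varphi(\Gamma\theta^*)$. Their error matrices are $P^B$ and $P^G$. Since $-W\theta=\mathbb E[e_0\mid\theta]$, we have $\bar x^B=\hat x_0+\mathbb E[e_0\mid\theta^*]$, and hence
$$\operatorname{Tr}P^B\le\operatorname{Tr}P^G.\tag{2}$$

### 2.3 Problems of Interest

A *fusion algorithm* is a randomized algorithm that receives $\mathcal S$ and a frame and returns an estimate $\bar x$. The frame is rounded and saturated to a number of binary digits given by any fixed polynomial in $|\mathcal S|$. We write $\mathrm{MSE}=\mathbb E\|x-\bar x\|^2$, averaged over the state, noises, arrangement and internal randomness.

Fix $K\ge1$. We call the algorithm *$K$-accurate* on $\mathcal S$ if
$$\mathrm{MSE}\le2^{N^K}\operatorname{Tr}P^G.$$
By (2), being within this factor of $\operatorname{Tr}P^B$ is sufficient. We address three questions.

1. How much time does an algorithm need to be $K$-accurate on all of $\mathcal C$?
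2. Can the effort be moved to an offline design stage?
3. Can the Bayesian error be attained with substantially fewer than $N!$ operations?

## 3 Construction of Hard Systems

### 3.1 A Kalman Realization

We first record two Gaussian estimates.

**Lemma 3.1.** *The following statements hold.*

1. *If $u,v$ are centered and jointly Gaussian and $\operatorname{Cov}u\ge a^2I$ with $a>0$, then $\mathrm{TV}(u,v)\le6\|u-v\|_{L^2}/a$.*
2. *If $\chi\sim\mathcal N(0,I_k)$, $\mathcal A$ is an event and $0<\delta<1$, then $\mathbb E[\|\chi\|^2 1_{\mathcal A}]\le(2k+4\ln\delta^{-1})\Pr(\mathcal A)+4\delta$.*

**Proof.** For 1), put $\tau=\|u-v\|_{L^2}/a$. We may assume $\tau\le1/6$. After whitening $u$, Bessel's inequality gives $\|\operatorname{Cov}v-I\|_{\mathrm F}\le2\tau+\tau^2\le3\tau$. The Kullback–Leibler divergence of $v$ from $u$ is then at most $9\tau^2/2$, and Pinsker's inequality applies.

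For 2), put $\varrho=2k+4\ln\delta^{-1}$. Take expectations in $\|\chi\|^21_{\mathcal A}\le\varrho1_{\mathcal A}+4e^{(\|\chi\|^2-\varrho)/4}$ and use $\mathbb Ee^{\|\chi\|^2/4}=2^{k/2}$. ∎

A *pattern* consists of a target $\lambda=f^{\mathrm T}b$ and messages $z_i=F_ib\in\mathbb R^r$, $1\le i\le N$, where $b\sim\mathcal N(0,I_d)$ and $f,F_i$ are rational. Put $F_0=0$ and $z_0=0$. We want Kalman estimates that carry these messages and reveal nothing else about their senders. Define the *simulated packets*
$$\tilde x_i=\big(s'+(0,z_i)+\varepsilon v_i,\ \varepsilon^3v_i'\big),\qquad i=0,\dots,N,\tag{3}$$
where $s'\sim\mathcal N(0,\varepsilon^{-8}I_{r+1})$, $v_i\sim\mathcal N(0,I_{r+1})$ and $v'_i\sim\mathcal N(0,I_d)$ are independent of each other and of $b$. This map treats all messages alike, so it can be applied after they have been shuffled.

**Lemma 3.2.** *Let $n=1+r+d$, let the integer $\Lambda\ge2$ bound $N,n,\|f\|$ and all $\|F_i\|$, and let $\delta\in(0,1)$ be rational. Put $\varepsilon=\delta\Lambda^{-C}$ for a large absolute integer $C$, and consider the system in $\mathcal C$ with*
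$$Q=\begin{bmatrix}\varepsilon^{-8}I_{r+1}&0\\0&\varepsilon^2I_d\end{bmatrix},\quad C_i=\begin{bmatrix}I&\varepsilon^{-1}B_i\\0&\varepsilon I\end{bmatrix},\quad R_i=\begin{bmatrix}\varepsilon^2I&0\\0&I\end{bmatrix},\quad B_i=\begin{bmatrix}-f^{\mathrm T}\\F_i\end{bmatrix}.$$
*Write its state as $x=(s,\varepsilon b)$, and let $\Phi$ be minus the projection onto coordinates $2,\dots,r+1$. Then*
$$\|e_0-\lambda\mathbf e\|_{L^2}\le\delta,\qquad\|\Phi\theta_i-z_i\|_{L^2}\le\delta,\tag{4}$$
$$\mathrm{TV}\big((b,\hat x_0,\dots,\hat x_N),(b,\tilde x_0,\dots,\tilde x_N)\big)\le\delta.\tag{5}$$

**Proof.** Here $O(\cdot)$ hides absolute powers of $\Lambda$, and random vectors are measured in $L^2$. Sensor $i$ observes
$$u_i=s+B_ib+\varepsilon v_i,\qquad u_i'=\varepsilon^2b+v_i'.$$
Write $\hat x_i=(\hat s_i,\varepsilon\hat b_i)$. The pair $(\hat s_i,\hat b_i)$ minimizes
$$\varepsilon^8\|s\|^2+\|b\|^2+\varepsilon^{-2}\|u_i-s-B_ib\|^2+\|u'_i-\varepsilon^2b\|^2.$$
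The normal equations give
$$\hat s_i=u_i-B_i\hat b_i-\varepsilon^{10}\hat s_i,\qquad(1+\varepsilon^4)\hat b_i=\varepsilon^8B_i^{\mathrm T}\hat s_i+\varepsilon^2u'_i.$$
Since $\|\hat s_i\|_{L^2}\le\|s\|_{L^2}=O(\varepsilon^{-4})$, we obtain
$$(\hat s_i,\ \varepsilon^{-2}\hat b_i)=(u_i,v_i')+O(\varepsilon^2).\tag{6}$$
Moreover, $u_i=(s-\lambda\mathbf e)+(0,z_i)+\varepsilon v_i$. Both norms in (4) are therefore $O(\varepsilon)$.

Given $s$, the vector $(b,(u_i,v'_i)_i)$ is an affine image of the standard Gaussian vector $(b,(v_i,v_i')_i)$, and the inverse linear map has norm $O(1/\varepsilon)$. Lemma 3.1 thus applies to it with $1/a=O(1/\varepsilon)$. By (6), replacing every $\hat x_i$ by $(u_i,\varepsilon^3v'_i)$ changes the joint law with $b$ by $O(\varepsilon)$. Given $b$, replacing $s-\lambda\mathbf e$ by $s'$ costs at most $\varepsilon^4|\lambda|$ in total variation. This proves (5). ∎

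### 3.2 An Embedding of Quadratic Assignment

Let $m\ge2$, and let $G$ be a symmetric integer matrix of order $m^2$ with $\|G\|\le w$, where $w\ge m^2$ is an integer. The *quadratic assignment problem* is to minimize
$$q(\Pi)=(\operatorname{vec}\Pi)^{\mathrm T}G\operatorname{vec}\Pi$$
over $m\times m$ permutation matrices. Let $q_*$ be the minimum. Select one matrix position $o$ and a possibly empty set $\mathcal J$ of positions, and put $\beta(\Pi)=2\Pi_o-1$. We will recover $\beta(\Pi)$ from the entries $\Pi_{\mathcal J}$ under the following condition.

**(U)** Any two minimizers with the same entries in $\mathcal J$ have the same value of $\beta$.

Set $\kappa=w^{-c_1}$, $\sigma=\kappa^2$ and $L=w^{c_2}$. Here $c_1$ is a large absolute integer, and the integer $c_2$ is then chosen large depending on $K$. In the rest of Section 3, $O(\cdot)$ hides powers of $w$. These powers never depend on $c_2$, and in the terms $O(\kappa^2)$ they do not depend on $c_1$.

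From independent standard Gaussian $t,\zeta\in\mathbb R$, $\zeta'\in\mathbb R^{\mathcal J}$ and $X_0,Y_0\in\mathbb R^{m\times m}$, form
$$\operatorname{vec}X=(I-\kappa G)\operatorname{vec}X_0,\quad Y=tI+\sigma Y_0,\quad\lambda=2X_o-t+\zeta,\quad h=X_{\mathcal J}+\zeta'.$$
The vector $\xi=(t,\lambda,h,X,Y)$ has dimension $d_0=2m^2+2+|\mathcal J|$. Its density $p$ is proportional to $e^{-E/2}$, where
$$E(\xi)=t^2+\|(I-\kappa G)^{-1}\operatorname{vec}X\|^2+(\lambda-2X_o+t)^2+\|h-X_{\mathcal J}\|^2+\sigma^{-2}\|Y-tI\|_{\mathrm F}^2.\tag{7}$$

Take $N=2m$ and independent copies $\xi^1,\dots,\xi^L$. For $1\le i\le m$, define the messages
$$z_i=(\lambda^j,t^j,h^j,\text{row }i\text{ of }X^j)_{j\le L},\qquad z_{m+i}=(-\lambda^j,t^j,h^j,\text{row }i\text{ of }Y^j)_{j\le L}.\tag{8}$$
The target is $\lambda^1$. To find it, the center only has to tell the two halves of the network apart.

Let $\mathcal S$ be the system of Lemma 3.2 for this pattern, with $\delta=\sigma^{2m^2L}$. It can be written down in time $\operatorname{poly}(w)$, whether or not (U) holds. Define
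$$Z=\frac{(2\sigma)^{m^2}}{\det(I-\kappa G)},\qquad\rho_*=1+m+2\kappa q_*,\qquad\gamma=\big(Z\rho_*^{-1/2}\big)^L.$$
Since $Z\ge\sigma^{m^2}$ and $m\le\rho_*\le m+2$, we have $\delta\le\gamma e^{-L}$.

For a permutation matrix $\Pi$, introduce the coordinates $\eta=(t,\lambda,h,\Xi,\Xi')$ by
$$Y=tI+\sqrt2\sigma\,\Xi,\qquad X=\Pi(tI+\sqrt2\sigma\,\Xi').\tag{9}$$
The Jacobian is $(2\sigma^2)^{m^2}$, so in these coordinates $p$ becomes $(2\pi)^{-d_0/2}Ze^{-E/2}$. From (7) and $(I-\kappa G)^{-2}=I+2\kappa G+O(\kappa^2)$,
$$E=(1+m+2\kappa q(\Pi))t^2+(\lambda-\beta(\Pi)t)^2+\|h-t\Pi_{\mathcal J}\|^2+2\|\Xi\|_{\mathrm F}^2+O(\kappa^2)\|\eta\|^2.\tag{10}$$

### 3.3 The Error of the Greedy Approach

**Proposition 3.3.** *If (U) holds, then*
$$\operatorname{Tr}P^G\le O(L)\,N!\,\gamma\,e^{-L\kappa/(4m)}.\tag{11}$$

**Proof.** *Step 1: only an exchange of the two halves matters.* Let $\chi$ be the standard Gaussian vector that generates the state and all measurement noises. Its dimension is $n(N+2)=O(L)$. Write $\theta=U\chi$ and $e_0=V\chi$, so that $\Psi=UU^{\mathrm T}$ and $W=-VU^{\mathrm T}\Psi^{-1}$.

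The greedy approach selects $\theta'=\hat\Gamma\theta^*$, whose blocks are $\theta'_i=\theta_{g(i)}$ for some permutation $g$. Put $\chi'=U^{\mathrm T}\Psi^{-1}\theta'$. Then $U\chi'=\theta'$, and
$$\|\chi'\|^2=\theta'^{\mathrm T}\Psi^{-1}\theta'\le\theta^{\mathrm T}\Psi^{-1}\theta\le\|\chi\|^2,\qquad x-\bar x^G=V(\chi-\chi').$$
By (4), $\|V\|\le\|\lambda^1\|_{L^2}+\delta\le4$. Hence $\|x-\bar x^G\|\le8\|\chi\|$ always.

Let $\mathcal A$ be the event that $g$ exchanges the two halves. Outside $\mathcal A$, some $i$ lies in the same half as $g(i)$. Let $\varsigma=1$ if this is the first half and $\varsigma=-1$ otherwise. For every $j$ in that half, (4) and (8) show that $e_0-\varsigma(\Phi\theta_j)_1\mathbf e$ is a linear function of $\chi$ of norm at most $2\delta$. Evaluate it at $\chi'$ for $j=i$ and at $\chi$ for $j=g(i)$, and subtract. This gives
$$\|x-\bar x^G\|\le4\delta\|\chi\|\quad\text{outside }\mathcal A.\tag{12}$$

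*Step 2: reduction to the pattern.* Fix a $g$ that exchanges the halves, and let $\Gamma$ be its block matrix. The probability that it is selected is at most
$$\Pr\{\varphi(\Gamma\theta)\ge\varphi(\theta)\}\le1-\mathrm{TV}(\theta,\Gamma\theta).$$

From an ordered list of messages, read $(\lambda^j,t^j,h^j)$ off the first message and the two matrices off the two halves. The true order yields $(\xi^j)_j$. The order $g$ yields $(T\xi^j)_j$, where
$$T(t,\lambda,h,X,Y)=(t,-\lambda,h,\Pi'Y,\Pi^{\mathrm T}X)$$
for permutation matrices $\Pi,\Pi'$ determined by $g$. The map $T$ is orthogonal, and (7) gives $\|(\operatorname{Cov}\xi)^{-1}\|=O(\sigma^{-2})$.

Apply the same reading to the vectors $\Phi\theta_i$. Data processing, (4) and Lemma 3.1 give
$$1-\mathrm{TV}(\theta,\Gamma\theta)\le\Big(\int\sqrt{p(\xi)p(T\xi)}\,d\xi\Big)^L+O(\delta/\sigma),\tag{13}$$
where we bounded the minimum of two densities by their geometric mean.

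*Step 3: the integral.* Use the coordinates (9), and write $\beta=\beta(\Pi)$ and $\beta'=\beta(\Pi')$. Then $E(T\xi)$ is given by (10) with $(\Pi,\lambda,\Xi)$ replaced by $(\Pi',-\lambda,\Xi')$. Completing squares, $(E(\xi)+E(T\xi))/2$ equals
$$\rho t^2+\Big(\lambda-\frac{\beta-\beta'}2t\Big)^2+\Big\|h-\frac{\Pi_{\mathcal J}+\Pi'_{\mathcal J}}2t\Big\|^2+\|\Xi\|_{\mathrm F}^2+\|\Xi'\|_{\mathrm F}^2+O(\kappa^2)\|\eta\|^2,$$
where
$$\rho=1+m+\kappa\big(q(\Pi)+q(\Pi')\big)+\tfrac14(\beta+\beta')^2+\tfrac14\|\Pi_{\mathcal J}-\Pi'_{\mathcal J}\|^2.$$
Without the remainder, this quadratic form has determinant $\rho$ and an inverse of norm $O(1)$. The integral in (13) is therefore $Z\rho^{-1/2}(1+O(\kappa^2))$.

By (U), either one of $\Pi,\Pi'$ is not a minimizer, or $\Pi_{\mathcal J}\ne\Pi'_{\mathcal J}$, or $\beta=\beta'$. Since $q$ takes integer values, $\rho\ge\rho_*+\kappa$ in each case. The integral is thus at most
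$$Z\rho_*^{-1/2}\exp\Big(-\frac{\kappa}{2(m+1)}+O(\kappa^2)\Big)\le Z\rho_*^{-1/2}e^{-\kappa/(4m)}.$$
A union bound over $g$ and $\delta\le\gamma e^{-L}$ give $\Pr(\mathcal A)\le2N!\,\gamma e^{-L\kappa/(4m)}$.

Finally, Step 1 gives $\operatorname{Tr}P^G\le16\delta^2\mathbb E\|\chi\|^2+64\,\mathbb E[\|\chi\|^21_{\mathcal A}]$. Since $\ln\delta^{-1}=O(L)$, Lemma 3.1 yields (11). ∎

### 3.4 The Error of an Arbitrary Algorithm

We now present a fusion algorithm with frames in which the two halves look alike. Given $a\in\{0,1\}^{\mathcal J}$, the *test* proceeds as follows.

1. Independently for each $j\le L$, draw $t^j\sim\mathcal N(0,1/(m+1))$. Given $t^j$, draw independently $\mu^j\sim\mathcal N(t^j,1)$, $h^j\sim\mathcal N(t^ja,I)$ and $Y^j_\pm=t^jI+\sqrt2\sigma\,\Xi^j_\pm$, with $\Xi^j_\pm$ standard Gaussian.
2. Form the $2m$ messages $(\pm\mu^j,t^j,h^j,\text{row }i\text{ of }Y_\pm^j)_{j\le L}$. Shuffle them uniformly and convert them into a frame by (3).
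3. Run the algorithm on $\mathcal S$ and this frame. Evaluate $\hat\lambda=\mathbf e^{\mathrm T}(\bar x-\tilde x_0)$ to within $1/100$, and return the sign of its product with $\mu^1$.

The test takes time $\operatorname{poly}(w)$ plus one call of the algorithm. Indeed, the entries of the frame have densities bounded by $2^{\operatorname{poly}(w)}$. Sampling with polynomially many extra digits therefore reproduces the rounded frame, except with probability $1/100$.

**Proposition 3.4.** *Suppose that (U) holds and the algorithm is $K$-accurate on $\mathcal S$. For every minimizer $\Pi$, the test with $a=\Pi_{\mathcal J}$ returns $\beta(\Pi)$ with probability at least $0.6$.*

**Proof.** Put $\beta=\beta(\Pi)$. It suffices to show that the test with exact sampling errs with probability less than $1/3$. Suppose it does not.

In the coordinates (9), consider the density $\tilde p=(2\pi)^{-d_0/2}(m+1)^{1/2}e^{-\tilde E/2}$, where
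$$\tilde E=(m+1)t^2+(\lambda-\beta t)^2+\|h-t\Pi_{\mathcal J}\|^2+\|\Xi\|_{\mathrm F}^2+\|\Xi'\|_{\mathrm F}^2.$$
Draw $\xi^1,\dots,\xi^L$ from $\tilde p$ and set $\mu^j=\beta\lambda^j$. Then $(\mu^j)_j$ and the shuffled messages (8) have exactly the joint law used by the test. This is because $\Pi$ only reorders the first half, and $\beta$ only decides which of the identically distributed matrices $\Xi,\Xi'$ accompanies $+\mu$.

By (10),
$$\ln\frac p{\tilde p}=\ln\frac Z{\sqrt{m+1}}-\kappa q_*t^2-\frac{\|\Xi\|_{\mathrm F}^2-\|\Xi'\|_{\mathrm F}^2}2+O(\kappa^2)\|\eta\|^2.$$
Under $\tilde p$, this has variance $O(1)$ and mean
$$\ln\frac Z{\sqrt{m+1}}-\frac{\kappa q_*}{m+1}+O(\kappa^2)=\ln\big(Z\rho_*^{-1/2}\big)+O(\kappa^2).$$
By Chebyshev's inequality and the choice of $c_1,c_2$, with probability at least $0.96$,
$$\prod_{j\le L}\frac{p}{\tilde p}(\xi^j)\ge\gamma e^{-L\,O(\kappa^2)-O(\sqrt L)}\ge\gamma e^{-L\kappa/(16m)}.\tag{14}$$

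Also $|\mu^1|\ge1/20$ with probability at least $0.96$. In that case a wrong answer implies $|\hat\lambda-\lambda^1|\ge1/25$. Thus this inequality and (14) hold together with probability at least $1/3-0.08>1/4$.

Change the measure from $\tilde p$ to $p$, leaving the shuffle, the noises in (3) and the algorithm's randomness unchanged. Then use (5) to pass to the true system, where $\hat\lambda=\mathbf e^{\mathrm T}(\bar x-\hat x_0)$. We obtain
$$\Pr\{|\hat\lambda-\lambda^1|\ge1/25\}\ge\tfrac14\gamma e^{-L\kappa/(16m)}-\delta.$$
By (4), $\|\hat\lambda-\lambda^1\|_{L^2}\le\sqrt{\mathrm{MSE}}+\delta$, so the left side is at most $1250(\mathrm{MSE}+\delta^2)$. As $\delta\le\gamma e^{-L}$, it follows that $\mathrm{MSE}\ge\gamma e^{-L\kappa/(8m)}$. Together with (11),
$$\frac{\mathrm{MSE}}{\operatorname{Tr}P^G}\ge\frac{e^{L\kappa/(8m)}}{O(L)\,N!}>2^{N^K}$$
for large $c_2$. This contradicts $K$-accuracy. ∎

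## 4 Complexity of Fusion Estimation

### 4.1 A Factorial Lower Bound

The greedy approach solves one quadratic assignment problem of order $N$. The following theorem is a converse that applies to every algorithm of comparable accuracy.

**Theorem 4.1.** *Suppose that a fusion algorithm is $K$-accurate on every $\mathcal S\in\mathcal C$ and runs in time $\mathcal T(N)\operatorname{poly}(|\mathcal S|)$, where $\mathcal T\ge1$. Then every quadratic assignment problem of order $m$ with $\|G\|\le w$ can be solved with probability at least $2/3$ in time $\mathcal T(2m)\operatorname{poly}(m,w)$.*

**Proof.** Take $\mathcal J=\emptyset$ and visit the $m^2$ positions $o$ in turn. Let $\hat\beta$ be the majority answer of $O(\log m)$ independent tests. Then replace $q(\Pi)$ by $q(\Pi)-\hat\beta\,\Pi_o^2$. Each diagonal entry of $G$ changes once, so $\|G\|\le w+1$ throughout.

If the current minimizers agree at $o$, then (U) holds. By Proposition 3.4, $\hat\beta$ is their common value of $\beta$, except with probability $1/(3m^2)$. If they disagree, either answer matches some minimizer. In both cases, the new minimizers are exactly the old ones with $\beta(\Pi)=\hat\beta$. The $m^2$ answers therefore describe a minimizer of the original problem. ∎

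Randomized ETH states that, for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $k$ variables in time $O(2^{\epsilon k})$. We consider Max-Cut on multigraphs with $D$ vertices and polynomially many edges. It is NP-hard by a reduction from 3-SAT in which $D$ is linear in the number of variables and clauses [15]. With the sparsification lemma [14], randomized ETH therefore excludes time $2^{\epsilon'D}$ for some $\epsilon'>0$.

**Corollary 4.2.** *Suppose that a fusion algorithm is $K$-accurate on all of $\mathcal C$ and runs in time $(N!)^c\operatorname{poly}(|\mathcal S|)$.*

1. *If $c=0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Max-Cut can be solved in randomized time $2^{(2c+o(1))D}$.*
3. *Under randomized ETH, $c\ge c_0$ for a constant $c_0>0$ independent of $K$.*

**Proof.** Split the vertices into $m=\lceil D/k\rceil$ groups of $k$, adding isolated vertices if needed. A cut assigns a word in $\{0,1\}^k$ to each group. Enumerate the $\binom{m+2^k-1}{m}$ multisets of $m$ words. For each multiset, let $\Pi_{ij}=1$ mean that group $i$ receives its $j$th word. Minus twice the size of the cut then has the form $q(\Pi)$ with $w=\operatorname{poly}(D)$. Apply Theorem 4.1 to each instance and keep the best cut.

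For $k=1$ there are $m+1$ instances, which proves 1). For $k=\lfloor\log_2(D/\log_2D)\rfloor$ we have $2^k\le m$. There are then at most $4^m=2^{o(D)}$ instances, and $(2m)!=2^{(2+o(1))D}$. This proves 2), and 3) follows. ∎

### 4.2 A Lower Bound with Offline Design

Filters are usually designed once and run many times. We model the online part as a randomized Boolean circuit that may depend on the system in any way, at no charge for finding it.

**Theorem 4.3.** *For every $K$ and every language $\mathcal L\in\mathrm{NP}\cap\mathrm{coNP}$, there are systems $\mathcal S_k\in\mathcal C$, constructible in time $\operatorname{poly}(k)$, with the following property. If they admit $K$-accurate fusion circuits of polynomial size, then $\mathcal L\in\mathrm{P/poly}$.*

**Proof.** For input length $k$, construct a polynomial-size NAND circuit with inputs $a\in\{0,1\}^k$, a claimed answer bit and a certificate. It accepts some certificate exactly when the claimed answer to "$a\in\mathcal L$?" is correct.

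Let $m$ be twice the number of wires, and represent wire $j$ by $\Pi_{2j,2j}$. Every assignment of wire values arises from some permutation matrix. To a gate with inputs $u,v$ and output $1-y$, attach the penalty
$$uv-2(u+v)y+3y.$$
On bits it is nonnegative, and it vanishes exactly when $y=uv$. Add these penalties and one minus the output wire. Drop the constant term, replace linear terms by squares, and double the result. This gives a form $q$ with $w=\operatorname{poly}(k)$ whose minimizers represent exactly the accepting computations.

Let $\mathcal J$ be the positions of $a$, and let $o$ be that of the answer bit. Then (U) holds, and every $a$ equals $\Pi_{\mathcal J}$ for some minimizer. The resulting system $\mathcal S_k$ does not depend on $a$. By Proposition 3.4, the test decides whether $a\in\mathcal L$ with success probability at least $0.6$. Take the majority of $O(k)$ runs, and fix random bits that work for all $2^k$ inputs. ∎

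For example, on one explicit sequence of systems, small $K$-accurate fusion circuits would give small circuits for integer factorization.

### 4.3 A Faster Bayesian Approach

We adapt the three-way split of Williams [10], which has also been applied to sums of products [16] and to binary closest-vector problems [17]. Used directly, it would require exponentially many digits on ill-conditioned systems. We avoid this by grouping nearby vectors with the random grids of [18] and multiplying within groups, as is done for node-weighted triangles [19].

**Theorem 4.4.** *There is a fusion algorithm with running time $(N!)^{\omega/3+o(1)}\operatorname{poly}(|\mathcal S|)$ such that $\mathrm{MSE}\le(1+2^{-|\mathcal S|})\operatorname{Tr}P^B$ for every $\mathcal S\in\mathcal C$.*

**Proof.** *Step 1: precision.* The matrices $\Psi$ and $W$ are rational with polynomial bit length, and $P^B\ge(Q^{-1}+\sum_iC_i^{\mathrm T}R_i^{-1}C_i)^{-1}$. Hence $\|\Psi^{\pm1}\|$, $\|W\|$ and $1/\operatorname{Tr}P^B$ are at most $2^{\operatorname{poly}(|\mathcal S|)}$.

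Let $\nu$ be a sufficiently large polynomial in $|\mathcal S|$, and let $\chi$ generate the state and noises as before. Put $v_\Gamma=\Psi^{-1/2}\Gamma\theta^*$. If $\|\chi\|^2\le\nu$, the denominator in (1) is at least $e^{-\nu/2}$ and $\|W\Gamma\theta^*\|\le e^{\nu/2}$. Computing both sums to within $e^{-3\nu}$ then gives $\bar x^B$ to within $e^{-\nu}$. For this, polynomially many digits of the data and of $\Psi^{-1/2}$ suffice. Since $N!\le e^\nu$, we may also omit any terms with $\|v_\Gamma\|>\varrho:=4\sqrt\nu$.

As a safeguard, return $\hat x_0$ if the computation fails or its correction exceeds $\|W\|_{\mathrm F}\|\theta^*\|+1$ in norm. The event $\|\chi\|^2>\nu$ and the failure event in Step 2 then contribute at most $2^{\operatorname{poly}(|\mathcal S|)}e^{-\nu/8}$ to $\mathbb E\|\bar x-\bar x^B\|^2$, by the Cauchy–Schwarz inequality. The polynomial does not depend on $\nu$, so the error bound follows for large $\nu$.

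*Step 2: cells.* Split the sensors into three groups of size at most $\lceil N/3\rceil$. Enumerate the at most $3^N$ ways of distributing the packets among the groups. For each of them, $v_\Gamma=v_1+v_2+v_3$, where $v_j$ depends only on the order within group $j$. Thus the $v_j$ range independently over three lists of length at most $M=\lceil N/3\rceil!$. The vector $W\Gamma\theta^*$ splits in the same way.

Draw $\ell=\lceil\sqrt N\rceil$ vectors $g_i$ with independent entries uniform on $[-1/(nN),1/(nN)]$, to polynomially many digits. Divide each list into cells according to the index $(\lfloor g_i^{\mathrm T}v/\varrho\rfloor)_{i\le\ell}$. For a difference $u$ of two list vectors with $\|u\|\ge\varrho$,
$$\Pr\{|g_i^{\mathrm T}u|\le\varrho\}\le2\varrho(nN)^{3/2}/\|u\|.$$
By a union bound over pairs, with probability at least $1/2$ all cells have diameter at most
$$\Delta=2\varrho(nN)^{3/2}(3M^2)^{1/\ell}=(N!)^{o(1)}\operatorname{poly}(|\mathcal S|).$$
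We check this directly and try up to $\nu$ times. The total failure probability is at most $3^N2^{-\nu}$.

If $\|v_1+v_2+v_3\|\le\varrho$, the three cell indices add up to a point of $\{-3,\dots,1\}^\ell$. Call such triples of cells admissible. Any two cells from different lists belong to at most $5^\ell$ admissible triples.

*Step 3: matrix products.* Take an admissible triple with sizes $a_1\le a_2\le a_3$, and choose one representative from each cell. Discard the triple if their sum has norm above $\varrho+3\Delta$. Otherwise, translate the three cells by vectors summing to zero so that all members have norm $O(\Delta)$.

The weight $e^{-\|v_1+v_2+v_3\|^2/2}$ is a product of three factors, each depending on only two of the vectors and bounded by $e^{O(\Delta^2)}$. Its sum over the triple is thus the trace of a product of three matrices. Each coordinate of the numerator in (1) is a sum of three such traces, with a diagonal factor inserted. Rounding the entries to $O(\Delta^2)$ digits and multiplying exactly gives the required accuracy.

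Using square blocks of order $a_1$, each trace costs $a_2a_3M^{\omega-2+o(1)}$ arithmetic operations. The sum of $a_2a_3$ over admissible triples is at most $3\cdot5^\ell M^2$. The total time is therefore
$$3^N5^\ell M^{\omega+o(1)}\operatorname{poly}(\Delta,|\mathcal S|)=(N!)^{\omega/3+o(1)}\operatorname{poly}(|\mathcal S|).\qquad∎$$

### 4.4 Analysis and Comparison

Let $c_{\rm fus}$ be the infimum of the exponents $c$ for which $K$-accurate fusion on $\mathcal C$ is possible in time $(N!)^c\operatorname{poly}(|\mathcal S|)$. Let $c_{\rm cut}$ be the infimum of the $c$ for which Max-Cut has a randomized $2^{cD}$-time algorithm. Corollary 4.2 and Theorem 4.4 give, without any complexity assumption,
$$\tfrac12\,c_{\rm cut}\le c_{\rm fus}\le\omega/3<0.8.$$
The enumeration in [1] has exponent $1$. Williams' bound is $c_{\rm cut}\le\omega/3$ [10], so any fusion exponent below $\omega/6$ would improve it.

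**Remark 4.5.** Learning from earlier frames does not avoid the lower bounds. On $\mathcal C$, earlier frames are independent of the current state and frame, and an algorithm can sample them itself. Theorem 4.1 therefore applies if the time spent on them is counted. If it is not counted but the stored information has polynomial size, fix the best stored value and apply Theorem 4.3.

**Remark 4.6.** The lower bounds are worst-case statements over systems. The constructed state dimension grows polynomially with $N$, the condition numbers are exponentially large, and the gap in mean square error comes from exponentially rare frames. We claim nothing for bounded state dimension or for well-conditioned systems.

## 5 Conclusion

This paper bounds how far the cost of fusing packets with disrupted identities can be reduced. On nonsingular systems with $A=0$ and uniform arrangements, the $N!$ enumeration can be lowered to $(N!)^{\omega/3+o(1)}$ with negligible loss of accuracy. Under randomized ETH, it cannot be lowered to $(N!)^{o(1)}$, even when the mean square error may grow by a factor $2^{N^K}$. The exact exponent remains open.
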